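# The Price of the Triangle Inequality in Nonparametric Divergence Estimation, with Applications to Embedding Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergences between distributions can be estimated faster than the distributions themselves. Machine learning on distributions often goes on to treat these estimates as distances between points. We determine what this step costs. Each instance is a sample of size $T$ from a periodic density on $[0,1]^d$ that is bounded away from zero and infinity and has smoothness $s<d/2$. We show that a Rényi or squared $L_2$ divergence estimator obeying the triangle inequality up to a factor $\kappa$ has worst-case error at least of order $T^{-2s/(2s+d)}/\kappa$. This trade-off is tight once $\kappa$ exceeds a constant.

For the squared $L_2$ divergence on a Sobolev ball, we find the exact asymptotic minimax constant among all Euclidean feature maps. We also allow a map into $\mathbb R^m$ to be learned from $I$ training samples. For $s\ne d/4$, its minimax root mean squared error on new samples from the same population is of order

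$$T^{-1/2}+T^{-\frac{4s}{4s+d}}+\frac{T^{-\frac{2s}{2s+d}}}{\sqrt{I+1}}+m^{-\frac{2s}{d}-\frac12}.$$

At $s=d/4$ our bounds agree up to a logarithmic factor.

## 1 Introduction

Suppose that a laboratory measures a few thousand cells from each of its patients. Every patient is then a group of i.i.d. points from an unknown distribution, and the laboratory would like a map on which patients with similar distributions lie close together. It can estimate all pairwise divergences and fit a configuration of points to them. It can also fix a rule that turns any one group into a feature vector, so that new patients are placed without redrawing the map. Can the second method be as accurate as the first? Does it help to replace the feature space with an arbitrary metric space? If the rule is learned from earlier patients, how many are needed?

Póczos, Xiong and Schneider (2011) developed the first method. Their aim was to embed, cluster and classify distributions without estimating densities. They gave consistent nearest-neighbor estimators of the Rényi and $L_2$ divergences and used the estimates as though they were Euclidean distances. They left open the convergence rates and the sample complexity of the learning tasks.

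Estimation of a single divergence is now much better understood. Building on Bickel and Ritov (1988) and Birgé and Massart (1995), Krishnamurthy et al. (2015) obtained the minimax rate $T^{-1/2}+T^{-4s/(4s+d)}$ for the squared $L_2$ divergence. Krishnamurthy et al. (2014) attained $T^{-1/2}$ for Rényi divergences between periodic Hölder densities bounded away from zero when $s>d/4$. Singh and Póczos (2016) and Berrett and Samworth (2023) analyzed nearest-neighbor estimators. These works impose no geometric condition on the estimates.

On the geometric side, Oliva et al. (2014) and Sutherland et al. (2016) constructed feature maps from density estimates. Arias-Castro and Qiao (2022) proved consistency of classical scaling and Isomap for sampled densities. Bhattacharya et al. (2009) bounded the distortion needed to embed exactly known divergences. The obstruction we study is statistical, and is present even for the $L_2$ distance, which is already Euclidean.

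The closest lower bounds that we know restrict the estimator in other ways. Jiao et al. (2018, Lemma 8) showed that plugging any distribution estimate into the discrete $L_1$ distance is suboptimal. Andoni et al. (2019) studied closeness testing when the two samples are held by parties with limited communication. Our first two results assume no plug-in form and place no limit on the size of the representation.

We contribute (i) the optimal trade-off between accuracy and the triangle inequality, (ii) the exact minimax constant for Euclidean feature maps, and (iii) the minimax rate of learned embeddings in terms of group size, number of groups and dimension. All three assume $s<d/2$. The last two concern the $L_2$ divergence, and (iii) has a logarithmic gap at $s=d/4$.

Section 2 defines the problems. Section 3 presents the embeddings and the main theorems, and Section 4 proves them. Section 5 discusses consequences and open questions.

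## 2 Formal Problem Definition

Choose one vector from each pair $\pm k\in\mathbb Z^d\setminus\{0\}$, and list these vectors as $k_1,k_2,\dots$ by nondecreasing length. Put
$$\phi_{2j-1}(z)=\sqrt2\cos(2\pi k_j\cdot z),\qquad \phi_{2j}(z)=\sqrt2\sin(2\pi k_j\cdot z),\qquad \theta_j(p)=\int p\phi_j .$$
Throughout, $0<a<1<b$, $Q>0$, and $\gamma\doteq 2s/d\in(0,1)$.

**Definition 1** (Density classes). *Among continuous periodic densities on $[0,1]^d$ with $a\le p\le b$, the Sobolev ball $\mathcal F$ consists of those with $\sum_j j^\gamma\theta_j(p)^2\le Q$. The Hölder ball $\mathcal H$ consists of those with $\|p-1\|_{C^s}\le Q$.*

Both classes satisfy $\sum_{j>K}\theta_j^2\lesssim K^{-\gamma}$. For $\mathcal H$ this follows from Jackson's theorem.

We write $\Delta$ for either of
$$L^2(p\|q)\doteq\int(p-q)^2,\qquad R_\alpha(p\|q)\doteq\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}\quad(\alpha>0),$$
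where $R_1$ is the Kullback–Leibler divergence. Expanding $t^\alpha$, or $t\log t$, to second order about $1$ on $[a/b,b/a]$ gives constants $0<c_1\le c_2$ with
$$c_1L^2\le\Delta\le c_2L^2. \tag{1}$$

A *group* from $p$ is an i.i.d. sample of size $T$, together with an independent private random seed. Procedures may also use a shared seed, independent of all groups. We write $|\cdot|$ for Euclidean or Hilbert norms and $\|U\|\doteq(\mathbb E|U|^2)^{1/2}$ for random quantities. Implicit constants depend only on $s,d,a,b,Q,\alpha$, and $T$ exceeds such a constant.

**Definition 2** (Triangular estimators). *An estimator $\widehat\Delta\ge0$ is $\kappa$-triangular, for $\kappa\ge1$, if for every shared seed and all groups $X,Y,Z$,*
$$\widehat\Delta(Y,Z)\le\kappa\big(\widehat\Delta(Y,X)+\widehat\Delta(X,Z)\big).$$

We require neither symmetry nor $\widehat\Delta(X,X)=0$. The square of any pseudometric is $2$-triangular. By (1), the true divergences satisfy the inequality with $\kappa=2c_2/c_1$.

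Let $X,Y$ be independent groups from $p,q$. Define
$$\mathcal M_T(\kappa)\doteq\inf_{\widehat\Delta}\sup_{p,q}\|\widehat\Delta(X,Y)-\Delta(p\|q)\|,$$
where the infimum is over $\kappa$-triangular estimators and the supremum is over $\mathcal F$ or $\mathcal H$. The unconstrained risk is denoted $\mathcal M_T(\infty)$. For feature maps, define
$$\mathcal E_T\doteq\inf_\Phi\sup_{p,q\in\mathcal F}\big\|\,|\Phi(X)-\Phi(Y)|^2-L^2(p\|q)\big\|,$$
where $\Phi$ maps groups into a separable Hilbert space.

**Definition 3** (Learned embeddings). *Draw $I+2$ densities independently from an unknown distribution $\Pi$ on $\mathcal F$, and one group from each. The first $I$ groups are used to choose a map $\Phi$ into $\mathbb R^m$. If $X,Y$ are the last two groups and $p,q$ their densities, let*
$$\mathcal S(T,I,m)\doteq\inf\sup_\Pi\big\|\,|\Phi(X)-\Phi(Y)|^2-L^2(p\|q)\big\|.$$
*The infimum is over learning rules, and the norm averages over all the randomness.*

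Two rates will recur:
$$\delta_T\doteq T^{-\gamma/(1+\gamma)},\qquad r_T\doteq\max\{T^{-1/2},\,T^{-2\gamma/(1+2\gamma)}\}.$$
The first is the rate of density estimation in integrated squared error. The second is the unconstrained rate for $L^2$. Since $\gamma<1$, the ratio $\delta_T/r_T$ grows polynomially.

## 3 The Embeddings and Main Results

### 3.1 A Fixed Feature Map

Let $\bar x_j$ be the average of $\phi_j$ over the group $X$. Define
$$\Phi(X)\doteq(\sqrt{w_j}\,\bar x_j)_{j\ge1},\qquad w_j\doteq\big(1-(j/K_0)^\gamma\big)_+,\qquad K_0\doteq\Big(\frac{(1+\gamma)QT}{\gamma}\Big)^{\frac1{1+\gamma}}. \tag{2}$$
Sampling noise lengthens the distances, while the weights shorten them. This choice balances the two effects.

### 3.2 A Learned Feature Map

We use $J\doteq\min\{I,\lfloor T^{1/3}\rfloor\}$ training groups $X^1,\dots,X^J$. Take five disjoint subsamples of size $n=\lfloor T/5\rfloor$ from every group, and put
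$$\sigma^2=b/n,\qquad K_*=T^{1/(1+\gamma)},\qquad K^*=r_T^{-1/\gamma}.$$

Divide the Fourier coordinates into blocks $\{K,\dots,2K-1\}$, for $K=1,2,4,\dots$, and retain those with $K\le K^*$. Within a block, let $x^{(1)},\dots,x^{(5)}\in\mathbb R^K$ be the empirical coefficient vectors of the subsamples of $X$. Write $x=x^{(1)}$, and use $y$ likewise for $Y$. Set
$$\rho=QK^{-\gamma},\qquad \nu^2=2\sigma^2\rho+K\sigma^4.$$
The true coefficient vector in the block has squared norm at most $\rho$.

**Low blocks ($K\le K_*$).** Choose $t$ uniformly from $\{0,\dots,J\}$ using the shared seed. Let $P$ project onto the span of the vectors $x$ of the first $t$ training groups, and let $P^\perp=\mathrm{Id}-P$. Set
$$\Phi_K(X)\doteq Px+\beta P^\perp x. \tag{3}$$
Here $\beta\ge0$, and $\beta^2$ is $\langle P^\perp x,P^\perp x^{(2)}\rangle/|P^\perp x|^2$ clipped to $[0,1]$. If the denominator vanishes, take $\beta=1$. The factor $\beta$ removes the length that noise adds to the residual.

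**High blocks ($K_*<K\le K^*$).** Let $\hat k(X,Y)$ be the median of the five numbers $\langle x^{(l)},y^{(l)}\rangle$. Let $\widehat G$ have zero diagonal and off-diagonal entries $\hat k(X^i,X^j)/J$. Put $\hat g(X)=J^{-1/2}(\hat k(X,X^i))_{i\le J}$ and $\lambda=\rho/J+3\nu$. Then $\Phi_K(X)$ is the projection of
$$(\widehat G+2\lambda\,\mathrm{Id})^{-1/2}\hat g(X) \tag{4}$$
onto the ball of radius $\sqrt\rho$ about the origin. Set $\Phi_K=0$ if $J=0$ or if $\widehat G+2\lambda\,\mathrm{Id}$ is not positive definite. This is a regularized Nyström map (Williams and Seeger, 2001) with a noisy kernel.

**Reduction to $m$ dimensions.** Replace $m$ by $\min\{m,\lfloor K_*\rfloor\}$. If $m<8$, use a constant map. Otherwise call the blocks with $K\le m/8$ the *head*, and all remaining coordinates the *tail*. Let $\Phi_{\rm head}$ and $\Psi$ concatenate the features of the head and of the retained tail blocks, respectively.

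Let $\widehat N$ be $\langle x^{(1)},x^{(2)}\rangle$ summed over the retained tail blocks, and put $v=(\widehat N-|\Psi|^2)_+$ and $\ell=\lfloor m/4\rfloor$. The embedding is
$$\Phi(X)\doteq\big(\Phi_{\rm head}(X),\ \Gamma\Psi(X),\ \sqrt{v/\ell}\,\zeta\big). \tag{5}$$
The shared matrix $\Gamma$ has $\ell$ rows and independent $\mathcal N(0,1/\ell)$ entries, a random projection in the manner of Johnson and Lindenstrauss (1984). The vector $\zeta$ consists of $\ell$ private random signs. The total dimension is at most $m$.

### 3.3 Main Theorems

All the results assume $0<s<d/2$.

**Theorem 4** (Price of the triangle inequality). *Consider either $\mathcal F$ or $\mathcal H$, and let $\Delta$ be $L^2$ or $R_\alpha$. Every $\kappa$-triangular estimator satisfies*
$$\sup_{p,q}\mathbb E|\widehat\Delta-\Delta|\gtrsim\delta_T/\kappa.$$
*Moreover, uniformly over $\kappa\ge16c_2/c_1+1$,*
$$\mathcal M_T(\kappa)\asymp\mathcal M_T(\infty)+\delta_T/\kappa .$$

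**Theorem 5** (Exact constant for feature maps). *As $T\to\infty$,*
$$\mathcal E_T=(2+o(1))\,Q^{\frac{d}{2s+d}}\Big(\frac{2s}{(2s+d)T}\Big)^{\frac{2s}{2s+d}},$$
*and the map (2) attains this value.*

**Theorem 6** (Learned embeddings). *If $s\ne d/4$, then uniformly over $I\ge0$ and $m\ge1$,*
$$\mathcal S(T,I,m)\asymp r_T+\frac{\delta_T}{\sqrt{I+1}}+m^{-\gamma-1/2},$$
*and (5) attains this rate. If $s=d/4$, the lower bound is unchanged and the upper bound holds with $r_T\log T$ in place of $r_T$.*

The middle term disappears when the groups are embedded jointly.

**Proposition 7** (Joint embedding). *Given independent groups from any $p_1,\dots,p_I\in\mathcal F$, with $I\ge2$, least-squares scaling of suitable pairwise estimates yields $z_1,\dots,z_I\in\mathbb R^m$ with*
$$\binom I2^{-1}\sum_{i<j}\mathbb E\big(|z_i-z_j|^2-L^2(p_i\|p_j)\big)^2\lesssim\big(r_T+m^{-\gamma-1/2}\big)^2.$$

## 4 Proofs

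### 4.1 Empirical Coefficients and a Standard Prior

**Lemma 8** (Moments). *Let $x=\theta+\xi$ and $y=\theta'+\xi'$ be independent vectors of $K$ empirical Fourier coefficients, with means $\theta,\theta'$. Suppose each uses $n$ points from a density bounded by $b$, and put $\sigma^2=b/n$. Let $A$ be symmetric with operator norm at most one. Then $\operatorname{Cov}\xi\preceq\sigma^2\mathrm{Id}$ and*
$$\operatorname{Var}(x^\top Ay)\le\sigma^2(|\theta|^2+|\theta'|^2)+K\sigma^4.$$
*If $K\lesssim n$, then also*
$$\operatorname{Var}(\xi^\top A\xi)\lesssim K\sigma^4,\qquad \operatorname{Var}(x^\top Ax)\lesssim\sigma^2|\theta|^2+K\sigma^4.$$

*Proof.* Orthonormality gives $\int p(\sum_j u_j\phi_j)^2\le b|u|^2$, which is the covariance bound. The terms $\theta^\top A\xi'$, $\xi^\top A\theta'$ and $\xi^\top A\xi'$ are uncorrelated, and adding their variances gives the first display.

Next write $\xi=n^{-1}\sum_iU_i$, with $U_i$ independent, centered and $|U_i|^2\le8K$. The diagonal part of $n^{-2}\sum_{i,j}U_i^\top AU_j$ has variance at most $64K^2/n^3\lesssim K\sigma^4$. The off-diagonal part has variance at most $2K\sigma^4$. Adding $2\theta^\top A\xi$ gives the last claim. ∎

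We use the usual bump construction. Fix a smooth $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $\int\psi^2=1$. For $K=N^d$, let $\psi_1,\dots,\psi_K$ be its $L_2$-normalized copies in the cubes of side $1/N$. Let $\pi_K$ be the law of
$$p=1+\tau\sum_{j\le K}\epsilon_j\psi_j,\qquad \tau=cK^{-(1+\gamma)/2}, \tag{6}$$
where the $\epsilon_j$ are independent uniform signs.

Derivatives of $p-1$ of order $l$ are $O(cN^{l-s})$. By interpolation, the Hölder and Sobolev norms of order $s$ are $O(c)$. Hence $\pi_K$ is supported on $\mathcal F\cap\mathcal H$ for a small constant $c$.

For a prior $\pi$, let $\mathcal B(\pi)=\mathbb E\int(p-\mathbb E[p\mid X])^2$ be the Bayes risk of density estimation. If $K\asymp K_*$, flipping one sign in (6) changes the law of $X$ by Kullback–Leibler divergence $O(T\tau^2)=O(1)$. Each sign therefore has expected posterior variance bounded below, as in Assouad's lemma. Thus
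$$\mathcal B(\pi_K)\gtrsim K\tau^2\asymp\delta_T. \tag{7}$$

### 4.2 Proof of Theorem 4

The idea is that one sample can be a typical draw from two different densities. It must then be close to fresh samples from both, which forces those samples to be close to each other. We obtain the two densities by the standard device of posterior resampling.

**Lemma 9** (Reduction to density estimation). *Let $\pi$ be a finitely supported prior on densities with values in $[a,b]$. Draw $p\sim\pi$, a group $X$ from $p$, and then $p'$ independently from the posterior given $X$. Let $\widehat\Delta$ be $\kappa$-triangular, with an independent shared seed. Let $e_0,e_1,e_2$ be its mean absolute errors on fresh pairs of groups from $(p,p)$, $(p',p')$ and $(p,p')$. Then*
$$\kappa(e_0+e_1)+e_2\ge2c_1\mathcal B(\pi).$$

*Proof.* Given $(p,p',X)$, draw independent groups $Y$ from $p$ and $Z$ from $p'$. Conditionally on $p$ alone, $Y$ and $X$ are independent groups from $p$. Hence $\mathbb E\widehat\Delta(Y,X)=e_0$.

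The pair $(p',X)$ has the same law as $(p,X)$. So, conditionally on $p'$ alone, $X$ and $Z$ are independent groups from $p'$, and $\mathbb E\widehat\Delta(X,Z)=e_1$.

Finally, $p$ and $p'$ are i.i.d. given $X$, so $\mathbb EL^2(p\|p')=2\mathcal B(\pi)$. By (1) and Definition 2,
$$2c_1\mathcal B(\pi)-e_2\le\mathbb E\widehat\Delta(Y,Z)\le\kappa(e_0+e_1).\qquad∎$$

**Lower bound.** Combine Lemma 9 with (7). Trivially, also $\mathcal M_T(\kappa)\ge\mathcal M_T(\infty)$.

**Upper bound.** We modify an arbitrary estimator $\widehat\Delta$. Let $\hat p=1+\sum_{j\le K_*}\bar x_j\phi_j$, and define $\hat q$ from $Y$ in the same way. Put
$$D(X,Y)=\int(\hat p-\hat q)^2,\qquad U=2\int(\hat p-p)^2+2\int(\hat q-q)^2 .$$
By Lemma 8 and the bound on the Fourier tail, there is $h\asymp\delta_T$ such that, uniformly over the class, $\mathbb EU\le h$ and $\operatorname{Var}U\lesssim K_*/T^2\le1/T$.

Obtain $\widetilde\Delta$ by clipping $\widehat\Delta$ to the interval
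$$\big[\,c_1(D/2-h)_+,\ 2c_2(D+h)\,\big]$$
and then adding $f=18c_2h/\kappa$. Since $D/2-U\le L^2\le2(D+U)$, the distance from $\Delta$ to this interval is at most $2c_2(U-h)_+$. Therefore
$$\|\widetilde\Delta-\Delta\|\le\|\widehat\Delta-\Delta\|+O(T^{-1/2}+\delta_T/\kappa). \tag{8}$$

To check Definition 2, let $\Sigma=\widetilde\Delta(Y,X)+\widetilde\Delta(X,Z)$, so that $\Sigma\ge2f$. The function $D$ is $2$-triangular, and $D\le2h+2\widetilde\Delta/c_1$. Hence
$$\widetilde\Delta(Y,Z)\le\frac{8c_2}{c_1}\Sigma+18c_2h+f\le\Big(\frac{8c_2}{c_1}+\frac\kappa2+\frac12\Big)\Sigma\le\kappa\Sigma .$$

It remains to absorb $T^{-1/2}$ in (8). Put $p_u=1+u\phi_1$. The smooth function $u\mapsto\Delta(p_u\|1)$ is not constant near zero, by (1), so its derivative is nonzero at some small $u$. Groups from $p_u$ and $p_{u+T^{-1/2}}$ have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $\mathcal M_T(\infty)\gtrsim T^{-1/2}$. ∎

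### 4.3 Proof of Theorem 5

Let
$$B\doteq QK_0^{-\gamma}=\frac{\gamma K_0}{(1+\gamma)T}.$$
The claim is that $\mathcal E_T=(2+o(1))B$.

**Upper bound.** For the map (2), the bias is
$$\sum_jw_j(\operatorname{Var}\bar x_j+\operatorname{Var}\bar y_j)-\sum_j(1-w_j)\big(\theta_j(p)-\theta_j(q)\big)^2 .$$
The weights decrease and $\phi_{2j-1}^2+\phi_{2j}^2=2$. Thus, pointwise,
$$\sum_jw_j\phi_j^2=\sum_jw_j+O(1)=TB+O(1).$$
Since $\sum_j\theta_j^2\le Q$, the first sum in the bias is $2B+O(1/T)$. The second lies in $[0,4B]$, because $1-w_j\le(j/K_0)^\gamma$. The absolute bias is therefore at most $2B+O(1/T)$. By Lemma 8, the standard deviation is $O(T^{-1/2})=o(B)$.

**Lower bound.** We compare identical pairs with antipodal pairs. This is analogous to Enflo's (1969) comparison of the edges and diagonals of a cube. The use of a Gaussian prior restricted to an ellipsoid goes back to Pinsker (1980). We need two classical facts about $\theta\sim\mathcal N(0,\tau^2\mathrm{Id}_K)$.

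* With probability tending to one as $K\to\infty$, $\sup_z|\sum_{j\le K}\theta_j\phi_j(z)|\lesssim\tau\sqrt{K\log K}$ (the Salem–Zygmund bound; Kahane, 1985).
* After conditioning on a convex body, $\operatorname{Var}g(\theta)\le\tau^2\,\mathbb E|\nabla g(\theta)|^2$ for every smooth $g$ (Brascamp and Lieb, 1976).

Fix $0<\varepsilon<\min\{1-a,b-1\}$. Take $K=\lfloor K_0\rfloor$ and $\tau^2=(1-\varepsilon)\gamma/T$. Condition the Gaussian on the symmetric convex body
$$\sum_{j\le K}j^\gamma\theta_j^2\le Q,\qquad \sup_z\Big|\sum_{j\le K}\theta_j\phi_j(z)\Big|\le\varepsilon .$$
Before conditioning, the first sum has mean tending to $(1-\varepsilon)Q$ and variance $O(1/K)$. Also $\tau^2K\log K\to0$. The body therefore has probability tending to one, and the conditioned prior satisfies $\mathbb E|\theta|^2=(1+o(1))K\tau^2$. Every $p_\theta=1+\sum_j\theta_j\phi_j$ in its support belongs to $\mathcal F$.

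Let $\Phi$ have finite worst-case error $\eta$. For almost every shared seed, $\Phi$ is square integrable under the uniform density, and hence under every $p_\theta$. Fix such a seed and set
$$\mu(\theta)=\mathbb E_\theta\Phi(X),\qquad V(\theta)=\mathbb E_\theta|\Phi(X)-\mu(\theta)|^2.$$
The function $\mu$ is a polynomial in $\theta$. The Fisher information matrix of a group has entries $T\int\phi_i\phi_j/p_\theta$, and so is at most $T(1-\varepsilon)^{-1}\mathrm{Id}$. The Cramér–Rao inequality for each coordinate $\Phi_l$ gives
$$|\nabla\mu_l(\theta)|^2\le\frac{T}{1-\varepsilon}\operatorname{Var}_\theta\Phi_l .$$
Apply the Brascamp–Lieb inequality and sum over $l$. This yields $\mathbb E|\mu(\theta)-\mathbb E\mu|^2\le\gamma\,\mathbb EV$. By the symmetry of the prior,
$$\mathbb E|\mu(\theta)-\mu(-\theta)|^2\le4\gamma\,\mathbb EV .$$

Now average over the shared seed as well. Accuracy on the pairs $(p_\theta,p_\theta)$ implies $2\mathbb EV\le\eta$. Accuracy on $(p_\theta,p_{-\theta})$ then implies
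$$4\mathbb E|\theta|^2-\eta\le\mathbb E|\mu(\theta)-\mu(-\theta)|^2+2\mathbb EV\le(2\gamma+1)\eta .$$
Thus $\eta\ge2\mathbb E|\theta|^2/(1+\gamma)=(1-\varepsilon+o(1))\,2B$. Let $\varepsilon\to0$. ∎

### 4.4 Proof of the Lower Bound in Theorem 6

**The number of training groups.** Let $M=2(I+1)$. Draw $M$ independent pairs $(p_l,p_l')$ as in Lemma 9, using the prior in (7). Let $\Pi$ be uniform on these $2M$ labeled densities. The worst-case squared risk is at least its average over this random $\Pi$.

With probability at least $1/2$, no training group has label $l$. Given this event, the training data are independent of $(p_l,p_l')$, and may be treated as a shared seed. The estimator $|\Phi(X)-\Phi(Y)|^2$ is $2$-triangular. By Lemma 9, its conditional error is $\gtrsim\delta_T$ on at least one of $(p_l,p_l)$, $(p_l',p_l')$ and $(p_l,p_l')$.

Each of these is selected as the test pair with probability $1/(4M^2)$. Summing over $l$ gives $\mathcal S^2\gtrsim\delta_T^2/M$.

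In the remaining constructions $\Pi$ is fixed, so the training data are independent of the test pair.

**The group size.** Take $\Pi$ uniform on $\{1,p_u,p_{u+T^{-1/2}}\}$, and restrict to the event $q=1$. The two-point argument of Section 4.2 gives $\mathcal S\gtrsim T^{-1/2}$.

Next take $K\asymp T^{2/(1+2\gamma)}$, and let $\Pi$ be an equal mixture of $\pi_K$ and the point mass at the uniform density. The $\chi^2$ divergence of a group generated under $\pi_K$ from a uniform group satisfies
$$1+\chi^2=\mathbb E\big(1+\tau^2\langle\epsilon,\epsilon'\rangle\big)^T\le\exp(KT^2\tau^4/2)=O(1),$$
where $\epsilon'$ is an independent copy of $\epsilon$. The value of $L^2(p\|1)$ is $K\tau^2$ in one case and zero in the other. Le Cam's bound gives $\mathcal S\gtrsim K\tau^2\asymp T^{-2\gamma/(1+2\gamma)}$.

**The dimension.** Let $K=2(m+2)$, and let $\Pi$ be uniform on the densities $1+u\phi_j$, $j\le K$, where $u^2=cK^{-\gamma}$. Their matrix of squared distances is $2u^2(\mathbf 1\mathbf 1^\top-\mathrm{Id})$. All its singular values are at least $2u^2$.

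Fix $\Phi$, and let $\mathbb E_i$ denote expectation under the $i$th density. The expected squared distance between embedded independent groups from densities $i$ and $j$ is
$$\mathbb E_i|\Phi|^2+\mathbb E_j|\Phi|^2-2\langle\mathbb E_i\Phi,\mathbb E_j\Phi\rangle .$$
This matrix has rank at most $m+2$. Jensen's inequality and the Eckart–Young theorem give $\mathcal S^2\ge2u^4/K\asymp m^{-2\gamma-1}$. ∎

### 4.5 Proof of the Upper Bound in Theorem 6

Fix a block. Let $\theta,\theta'$ be the coefficient vectors of the two test densities in it, and let $\Lambda=\mathbb E\theta\theta^\top$. Then $\operatorname{tr}\Lambda\le\rho$. Write
$$E_K\doteq\langle\Phi_K(X),\Phi_K(Y)\rangle-\langle\theta,\theta'\rangle,\qquad F_K\doteq|\Phi_K(X)|^2-|\theta|^2 .$$
The next two lemmas track the decrease of a residual trace. This idea is familiar from adaptive sampling and randomly pivoted Cholesky factorization (Deshpande et al., 2006; Chen et al., 2025). Here the pivots are noisy, and the lengths of the features must also be controlled.

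**Lemma 10** (Low blocks). *For the map (3),*
$$\|E_K\|+\|F_K\|\lesssim\sqrt{\frac{\rho K\sigma^2}{J+1}}+\nu+J\sigma^2 .$$

*Proof.* Put $V=K\sigma^2$, $u=P^\perp\theta$, $u'=P^\perp\theta'$ and $w=P^\perp x$.

Adding $x$ to the span would decrease $\operatorname{tr}(P^\perp\Lambda)$ by $w^\top\Lambda w/|w|^2$, interpreted as zero if $w=0$. Conditionally on $P$ and $\theta$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\frac{w^\top\Lambda w}{|w|^2}\ge\frac{(\mathbb E|\Lambda^{1/2}w|)^2}{\mathbb E|w|^2}\ge\frac{u^\top\Lambda u}{|u|^2+V}.$$
A test group has the same law as a further training group. The expected decreases for $t=0,\dots,J$ therefore telescope, and their sum is at most $\rho$. Since $u^\top\Lambda u=\mathbb E_{\theta'}\langle u,u'\rangle^2$, averaging over $t$ gives
$$\mathbb E\frac{\langle u,u'\rangle^2}{|u|^2+V}\le\frac{\rho}{J+1}. \tag{9}$$

We next bound the shrinkage. If $u\neq0$ and $|w|\ge|u|/2$, the definition of $\beta$ gives $1-\beta^2\le2|x-x^{(2)}|/|u|$. If $|w|<|u|/2$, then $1\le2|x-\theta|/|u|$. Consequently,
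$$\mathbb E\big[(1-\beta^2)^2\mid P,\theta\big]\le\min\Big\{1,\frac{12V}{|u|^2}\Big\}\le\frac{13V}{|u|^2+V}. \tag{10}$$

Let $\beta'$ be the shrinkage factor of $Y$. Then
$$E_K=(x^\top Py-\theta^\top P\theta')+\beta\beta'(x^\top P^\perp y-\langle u,u'\rangle)-(1-\beta\beta')\langle u,u'\rangle .$$
The first two terms have norm at most $\nu$ each, by Lemma 8. Since $1-\beta\beta'\le(1-\beta^2)+(1-\beta'^2)$, (9) and (10) bound the norm of the third by $O(\sqrt{\rho V/(J+1)})$.

For $F_K$, condition on $P$ and the test density. The variable $|Px|^2-|P\theta|^2$ has mean in $[0,J\sigma^2]$ and standard deviation $O(\nu)$. The number $\beta^2|w|^2$ is $U=\langle w,P^\perp x^{(2)}\rangle$ clipped to $[0,|w|^2]$. We have $\mathbb EU=|u|^2\le\mathbb E|w|^2$, so
$$\big|\beta^2|w|^2-|u|^2\big|\le|U-\mathbb EU|+\big||w|^2-\mathbb E|w|^2\big| .$$
Both terms have norm $O(\nu)$ by Lemma 8. ∎

**Lemma 11** (High blocks). *For the map defined by (4),*
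$$\|E_K\|+\|(F_K)_+\|\lesssim\frac{\rho}{\sqrt{J+1}}+\sqrt{\rho\nu}.$$

*Proof.* The case $J=0$ is immediate, so let $J\ge1$.

Given the densities, the five estimates in $\hat k$ are independent and unbiased, with variance at most $\nu^2$. The error $e$ of their median satisfies $\mathbb P(|e|>z\nu)\le10z^{-6}$. Hence $\mathbb Ee^2\le4\nu^2$ and $\mathbb Ee^4\lesssim\nu^4$.

Let $\theta^1,\dots,\theta^J$ be the true training coefficient vectors. Let $S$ have rows $(\theta^i)^\top/\sqrt J$, and put $G=SS^\top$. The off-diagonal part of $\widehat G-G$ has squared Frobenius norm $J^{-2}\sum_{i\ne j}e_{ij}^2$. Its mean is at most $4\nu^2$. Its variance is $O(\nu^4/J)$, because terms with disjoint indices are independent. The diagonal part has operator norm at most $\rho/J$. By Chebyshev's inequality, the event
$$\mathcal A=\{-\lambda\,\mathrm{Id}\preceq\widehat G-G\preceq\lambda\,\mathrm{Id}\}$$
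fails with probability $O(1/J)$. Since $|E_K|,|F_K|\le2\rho$, its complement contributes $O(\rho/\sqrt J)$ to the norms.

On $\mathcal A$, put $H=(\widehat G+2\lambda\,\mathrm{Id})^{-1/2}S$. With $\mu=3\lambda J$, define
$$W_t=\mu\Big(\mu\,\mathrm{Id}+\sum_{i\le t}\theta^i(\theta^i)^\top\Big)^{-1}.$$
The matrix $\widehat G+2\lambda\,\mathrm{Id}$ lies between $G+\lambda\,\mathrm{Id}$ and $G+3\lambda\,\mathrm{Id}$. Inverting these inequalities gives
$$0\preceq\mathrm{Id}-H^\top H\preceq\mathrm{Id}-S^\top(G+3\lambda\,\mathrm{Id})^{-1}S=W_J. \tag{11}$$

In particular $|H\theta|\le|\theta|\le\sqrt\rho$, so projection onto the ball cannot increase the distance to $H\theta$. Thus
$$\big\|\mathbf 1_{\mathcal A}(\Phi_K(X)-H\theta)\big\|\le\frac{\|\hat g(X)-S\theta\|}{\sqrt\lambda}\lesssim\sqrt\nu .$$
Replacing the two features by $H\theta$ and $H\theta'$ therefore changes $E_K$ and $F_K$, on $\mathcal A$, by $O(\sqrt{\rho\nu})$ in norm. After this replacement $F_K\le0$, which proves the bound on $(F_K)_+$.

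After the replacement, the mean square of $E_K$ given the training groups and their densities is $h(\mathrm{Id}-H^\top H)$, where $h(A)=\operatorname{tr}(A\Lambda A\Lambda)$. The function $h$ is increasing on positive semidefinite matrices. By (11), it suffices to bound $\mathbb Eh(W_J)$.

Introduce one more independent vector $\theta^{J+1}$. The Sherman–Morrison formula gives
$$W_t-W_{t+1}=\frac{W_t\theta^{t+1}(\theta^{t+1})^\top W_t}{\mu+(\theta^{t+1})^\top W_t\theta^{t+1}}.$$
Hence $\mathbb E\operatorname{tr}((W_t-W_{t+1})\Lambda)\ge\mathbb Eh(W_t)/(\mu+\rho)$. Sum over $t=0,\dots,J$, and use $W_0=\mathrm{Id}$ and $W_t\succeq W_J$. We obtain
$$\mathbb Eh(W_J)\le\frac{\rho(\mu+\rho)}{J+1}\lesssim\rho\nu+\frac{\rho^2}{J}.\qquad∎$$

**Summing the blocks.** Since $\gamma<1$, the bounds of Lemma 10 sum to at most a constant times
$$\frac{\sigma K_*^{(1-\gamma)/2}}{\sqrt{J+1}}+\sigma+\sigma^2\sqrt{K_*}+J\sigma^2\log T\lesssim\frac{\delta_T}{\sqrt{J+1}}+T^{-1/2}.$$
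In the high blocks, $\nu\asymp\sigma^2\sqrt K$. The bounds of Lemma 11 therefore sum to at most a constant times
$$\frac{\delta_T}{\sqrt{J+1}}+\sigma\sum_{\substack{K_*<K\le K^*\\ K\text{ dyadic}}}K^{1/4-\gamma/2}.$$
If $\gamma>1/2$, the last term is $O(T^{-1/2})$. If $\gamma<1/2$, then $K^*=T^{2/(1+2\gamma)}$ and it is $O(r_T)$. If $\gamma=1/2$, it is $O(r_T\log T)$. The discarded coordinates have squared norm at most $Qr_T$.

We also have $\delta_TT^{-1/6}\le r_T$. This is immediate for $\gamma\ge1/2$, and otherwise is equivalent to $(1-\gamma)(1-2\gamma)\ge0$. We may therefore replace $J$ by $I$ in these bounds. All the errors together are $O(\eta)$, where
$$\eta\doteq r_T+\delta_T/\sqrt{I+1},$$
with $r_T\log T$ in place of $r_T$ when $\gamma=1/2$.

**Reducing the dimension.** Capping $m$ at $K_*$ is harmless, since $K_*^{-\gamma-1/2}\le T^{-1/2}$. The head consists of low blocks, so its squared distances have error $O(\eta)$.

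By Lemma 8, $\widehat N$ estimates $|\theta_{\rm tail}|^2$ with error $O(\sigma+\sigma^2\sqrt{K^*}+r_T)=O(r_T)$. The positive part of $|\Psi|^2-|\theta_{\rm tail}|^2$ has norm $O(\eta)$. Hence $|\Psi|^2+v=\max\{|\Psi|^2,\widehat N\}$ estimates $|\theta_{\rm tail}|^2$ with error $O(\eta)$. Combining this with the bounds on $E_K$, the quantity
$$D\doteq|\Psi(X)-\Psi(Y)|^2+v(X)+v(Y)$$
estimates $|\theta_{\rm tail}-\theta'_{\rm tail}|^2$ with error $O(\eta)$. In particular, $\|D\|\lesssim m^{-\gamma}+\eta$.

Condition on everything except $\Gamma$ and the private signs. The squared distance contributed by the last two parts of (5) has mean $D$ and variance
$$\frac{2|\Psi(X)-\Psi(Y)|^4+4v(X)v(Y)}{\ell}\le\frac{2D^2}{\ell}.$$
The total error is therefore $O(\eta+m^{-\gamma-1/2})$. ∎

### 4.6 Proof of Proposition 7

Estimate each squared distance by $\langle x^{(1)}-y^{(1)},x^{(2)}-y^{(2)}\rangle$, using the coordinates $j\le K^*$. By Lemma 8 and the tail bound, the error is $O(r_T)$.

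There is a configuration in $\mathbb R^m$ whose squared distances approximate the true ones with root mean squared error $O(m^{-\gamma-1/2})$ over the pairs. To see this, keep the first $\lfloor m/2\rfloor$ true coefficients, and apply a Gaussian projection with $\lceil m/2\rceil$ rows to the rest. The preceding variance calculation shows that some realization has the stated error.

Choose $z_1,\dots,z_I$ so that their squared distances fit the estimates in least squares. By the triangle inequality, their error is at most that of the comparison configuration plus twice that of the estimates. ∎

## 5 Discussion and Conclusion

Our results mark the limit of embedding distributions without density estimation. Lemma 9 bounds the error of any triangular estimator from below by the Bayes risk of density estimation, whether or not the estimator computes a density. For $d/4<s<d/2$, a Rényi or $L_2$ estimator with error $O(T^{-1/2})$ can be $\kappa$-triangular only if $\kappa\gtrsim T^{(d-2s)/(4s+2d)}$. Thus no modification of the nearest-neighbor estimators can be both a metric and rate-optimal in this range.

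The lemma uses only that $\Delta$ vanishes on identical densities and dominates a multiple of $L^2$. It therefore also covers symmetrized divergences. It covers positive semidefinite kernels $\hat k$ with unit diagonal that estimate $e^{-\Delta}$ as well, since $1-\hat k$ is $2$-triangular.

The results also support the order of operations chosen by Póczos et al. (2011). Estimating divergences first and embedding afterwards requires the triangle inequality only on the observed groups. It need not accommodate the coupled triples of Lemma 9. For the $L_2$ divergence with $d=3$ and $s=1$, for example, joint scaling reaches error $T^{-1/2}$ in sufficiently many dimensions, while the best fixed feature map reaches $T^{-2/5}$. A learned map reaches $T^{-1/2}$ if and only if $I\gtrsim T^{1/5}$ and $m\gtrsim T^{3/7}$.

Some questions remain. Our constructions use the parameters of the density class, and we have not studied adaptation. We do not know whether the logarithm at $s=d/4$ is necessary. The exact constant for general metrics is also open, as are matching upper bounds for learned embeddings of the Hellinger distance.
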